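# Exploration without mixing: Metropolis sampling of a tabular Bellman posterior with an optimistic prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling explores a Markov decision process by acting on draws from a posterior distribution. When the likelihood is built from the Bellman optimality equations, as in Guo, Ho and Singh (2025), the posterior is not log-concave and the draws come from Markov chain Monte Carlo (MCMC). Existing regret bounds for MCMC-based exploration rely on the chain approximating its target. We give guarantees that do not.

We consider finite stochastic shortest path problems with rewards in $[-1,0]$ and a tabular model. The prior is optimistic, and is tuned to the number $T$ of transitions and to known bounds on the problem. Either transition probabilities are revealed on a visit and every policy terminates, or they are estimated, rewards are bounded away from zero, and improper policies are allowed. In both settings, one random-walk Metropolis step per transition, with a local test deciding when to assimilate data, gives expected regret $\tilde O(\sqrt T)$ with polynomial dependence on the problem. Yet there are runs in which, at almost every step, local chains need $\exp(\Omega(T^{1/4}))$ steps to mix on the target and an exact draw would solve a maximum cut problem. The same test certifies the output of any other sampler. In the first setting, a flat-topped likelihood kernel and a number of Metropolis steps per transition independent of $T$ give the minimax leading term $\sqrt{NT}$, up to logarithms, for $N$ state-action pairs.

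Keywords: Bayesian reinforcement learning, posterior sampling, stochastic shortest path, MCMC diagnostics, regret

## 1 Introduction

An agent that learns by interacting with its environment must weigh the reward it can collect now against the information it can gain. Posterior sampling resolves this by acting as if a draw from the current posterior were true. Outside conjugate models the draw is computed by a Markov chain, and only a limited number of steps can be run between decisions. This paper asks how much of the sampling problem actually has to be solved.

**Modelling.** Guo, Ho and Singh (2025) place a prior on the optimal action-value function $Q^*$ of a Markov decision process (MDP) and derive the likelihood from the Bellman optimality equations (BOEs). Unlike temporal-difference constructions, this freezes no point estimate inside the likelihood. The price is that the maximum over actions stays in the likelihood, and the posterior can have many modes.

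**Inference.** Their sampler is sequential Monte Carlo (SMC) with MCMC moves. A Gelman–Rubin statistic monitors the moves, and the likelihood is relaxed when they appear ineffective. They leave open a regret bound, a reliable test of MCMC effectiveness, and an implementation whose cost is linear in time. The usual route to all three is to prove rapid mixing. For the posteriors studied here that route is closed, and we show that it is not needed.

**Approach and contributions.** We keep the Bellman likelihood and tilt the prior exponentially towards high values. All results concern tabular models with rewards in $[-1,0]$, under Assumption 1 or 2 and the tuning of Section 4.1.

1. We give a finite test on a single parameter vector: no small move of one action, or of all actions at one state, should raise the posterior density by a large factor. With high probability, every vector that passes is nearly optimistic and nearly solves the observed BOEs (Lemma 1). This bounds the regret of any sampler in terms of how often it fails the test and how far it moves within episodes (Theorem 2).
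2. A single Metropolis chain making one step per transition has regret $\tilde O(\sqrt T)$ and total cost linear in $T$ (Theorem 5(a)). This covers unknown transitions and improper policies when rewards are bounded away from zero.
3. With revealed transitions, terminating policies, a flat-topped kernel and polynomially many steps per transition, the leading term of the regret is minimax optimal up to logarithms (Theorem 5(b)).
4. Mixing cannot explain the one-step result. In some runs of that same algorithm, the target has a mixing time of $\exp(\Omega(T^{1/4}))$ and is NP-hard to sample (Propositions 3 and 6).

Section 2 gives the setting and Section 3 reviews earlier work. Section 4 introduces the posterior and the test, Section 5 gives examples, and Section 6 analyses the sampler. Section 7 discusses limitations. Proofs are in the appendix.

### 1.1 Notations

We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$, and $1_I$ for the indicator vector of a set $I$. The symbols $C$ and $c_0$ denote positive universal constants whose values may change. The notation $\tilde O$ hides logarithmic factors.

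## 2 Preliminaries

### 2.1 Stochastic shortest path problems

There are $S$ non-goal states and an absorbing goal. State $s$ has action set $\mathcal A_s$, of size at most $A$. There are $N$ non-goal state-action pairs, and $s_x$ denotes the state of the pair $x$. Each visit to $x$ independently produces a reward in $[-1,0]$ with mean $r_x$ and a next state with law $P_x$. Functions of the state vanish at the goal, and $P_xV=\sum_sP_x(s)V(s)$.

We know a number $B\ge1$ with $Q^*\ge-B$, and we work under one of two assumptions, whose constants are also known.

**Assumption 1.** The law $P_x$ is revealed when $x$ is visited. From every state, every policy reaches the goal in at most $\tau$ steps on average. Without loss of generality $B\le\tau$.

**Assumption 2.** The transition laws are unknown. Every reward is at most $-c<0$, and some policy reaches the goal almost surely from every state. Other policies may be improper, that is, may fail to do so. We put $\tau=B/c$.

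Under either assumption $Q^*$ satisfies the BOEs (Bertsekas and Tsitsiklis, 1991):
$$Q^*_x=r_x+P_xV^*,\qquad V^*(s)=\max_aQ^*_{s,a}.$$
A fixed-horizon problem with revealed transitions and bounded rewards, such as Deep Sea, satisfies Assumption 1 after an affine change of the rewards.

### 2.2 Regret

The agent makes $T$ transitions, playing $x_t=(s_t,a_t)$ at step $t$. When it reaches the goal, a new episode starts from a state that may depend arbitrarily on the past. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(V^*(s_t)-Q^*_{x_t}\big),$$
and each term lies in $[0,B]$. In expectation this is the usual episodic regret, with an unfinished episode credited the optimal value of its last state. All our bounds hold for each fixed MDP.

## 3 Related work

**Related works on approximate posterior sampling.** Small inference errors can cause linear regret (Phan et al., 2019). The positive results for MCMC that we know of control this error. Mazumdar et al. (2020) assume strong log-concavity. Ishfaq et al. (2024a) run Langevin dynamics on Gaussian temporal-difference targets. Ishfaq et al. (2024b) pay for the total variation error of the sampler, and Jorge et al. (2024) assume a log-Sobolev inequality. For the Bellman posterior, Ho, Singh and Guo (2026) describe the noiseless limit and the mass on improper policies. We are not aware of an earlier regret bound for MCMC on this posterior.

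**Related works on slowly mixing chains.** That a chain can reach local equilibrium long before it mixes is the theme of Balasubramanian et al. (2022) and Liu et al. (2024); see also Zhang et al. (2017). Lemma 4 is an occupation-time version of their idea. Its proof uses the tilted-operator method familiar from Markov chain concentration inequalities (Lezaud, 1998). The new ingredient is that local equilibrium of the Bellman posterior forces optimism at every state-action pair.

**Other relevant works.** Tilting towards high values goes back to Kumar and Becker (1982). It underlies feel-good Thompson sampling (Zhang, 2022) and the method of Dann et al. (2021), whose analyses assume exact draws. Minimax results for posterior sampling over transition models include Goo and Hong (2026) and, for shortest path problems, Xu et al. (2026). We do not improve those rates.

Our proofs borrow the flow interpretation of dual variables from Manne (1960), count doubling from Jaksch et al. (2010), and the skewing of estimated transitions towards the goal from Tarbouriech et al. (2021). Efroni et al. (2019) prove an analogous fact for optimistic dynamic programming, namely that one backup per transition can replace full planning.

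## 4 Bayesian learning

### 4.1 The posterior

Fix a tolerance $\epsilon>0$, a kernel type $\zeta\in\{0,1\}$, and integers $m,M\ge1$. The sampler will use $m$ step lengths and at most $M$ steps per transition. Put
$$L=4\log(2mMNT),\quad h=\epsilon\sqrt{8L/T},\quad \eta=Th,\quad b=(A+4)\eta,\quad W=40\tau Nb.$$

We model $Q^*$ by $\theta\in\Theta=(-\infty,0]^N$ and write $V_\theta(s)=\max_a\theta_{s,a}$. A dataset consists of the first $n_x$ observations at each pair $x$, where $\sum_xn_x\le T$. For $n_x\ge1$, let $\bar r_x$ be the mean of these rewards, and define the Bellman residual
$$e_x(\theta)=\theta_x-\bar r_x-\tilde P_xV_\theta,\qquad \tilde P_x=\frac{n_x}{n_x+\kappa}\hat P_x .$$
Under Assumption 1, $\hat P_x=P_x$ and $\kappa=0$. Under Assumption 2, $\hat P_x$ is the empirical law of the $n_x$ next states and $\kappa=8Nb/c$. In that case $\tilde P_x$ adds $\kappa$ fictitious transitions to the goal.

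With $\xi_x=\sqrt{8L/n_x}$, the target density is $p\propto e^{-U}$, where
$$U(\theta)=\psi(\theta)+\frac b{\epsilon^2}\|\theta\|_1+\frac1{2\epsilon^2}\sum_{x:\,n_x\ge1}n_x\big[(|e_x(\theta)|-\zeta\xi_x)^+\big]^2\tag{1}$$
on $\Theta$, and $U=\infty$ elsewhere. We call $U$ the energy.

The first two terms are the prior: a base density $e^{-\psi}$, tilted towards zero. The last term is the likelihood. For $\zeta=0$ under Assumption 1, it is exactly the Gaussian Bellman likelihood of Guo, Ho and Singh. For $\zeta=1$ the kernel has a flat top and Gaussian edges, combining the two similarity kernels they discuss.

The following is in force throughout.

**Assumption 3.** The function $\psi$ satisfies $\psi(0)=0$ and is $(L/h)$-Lipschitz for $\|\cdot\|_\infty$. Under Assumption 1, $\epsilon+\zeta\ge1$. Under Assumption 2, $\zeta=0$ and $\epsilon\ge B\sqrt S$.

The choice $\psi=0$ gives independent exponential priors, but correlated and multimodal base densities are allowed. Since $L/h=\eta/(8\epsilon^2)\le b/\epsilon^2$, we have $U\ge0$.

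### 4.2 A local test

Let $\mathcal V$ be the set of directions $\pm1_I$, where $I$ is either a single pair or the set of all pairs at one state. Thus $|\mathcal V|\le4N$. Let $\mathcal U=\{h/m,2h/m,\dots,h\}$ be the set of step lengths.

**Definition 1.** A point $\theta\in\Theta$ is *settled* if, for every $v\in\mathcal V$, there is $u\in\mathcal U$ with $u\ge h/2$ and $U(\theta+uv)\ge U(\theta)-L$.

An exact draw from $p$ is settled with probability at least $1-4Ne^{-L}$. Indeed, translating by $hv$ shows that the set $\{\theta:U(\theta+hv)<U(\theta)-L\}$ has mass at most $e^{-L}$. The test is much weaker than convergence, since it says nothing about the relative weights of different modes.

Define the weighted residual
$$w_x=n_x\operatorname{sgn}(e_x)\,(|e_x|-\zeta\xi_x)^+,$$
with $w_x=0$ when $n_x=0$.

**Lemma 1.** *Suppose $h\le B$. There is an event $\mathcal G$ of probability at least $1-1/T$ on which, for every choice of the counts and every settled $\theta$,*
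$$\theta_x\ge Q^*_x-h\ \text{ for all }x,\qquad \sum_x|w_x|\le W,\qquad U(\theta)\le 2BW/\epsilon^2 .$$

*Proof.* See Appendix A.1. ∎

At a settled point the weighted residuals approximately form a flow through the MDP, and the prior injects a positive amount at every pair whose value is not close to zero. A conservation argument excludes substantial negative flow. Positive flow at a pair means that its reward is overestimated.

### 4.3 Regret of an arbitrary sampler

Let $\nu_x(t)$ be the number of visits to $x$ before step $t$. Suppose that, at step $t$, any randomised rule uses the past to choose counts $n_x\le\nu_x(t)$ and a point $\theta_t\in\Theta$. The agent then plays an action maximising $\theta_t$ at $s_t$.

Call $x$ *due* if $\nu_x(t)\ge\max(1,2n_x)$. Let $Z$ be the number of steps at which $\theta_t$ is unsettled or $x_t$ is due. Let $D$ be the sum of $\min\{B,\|\theta_{t+1}-\theta_t\|_\infty\}$ over the steps $t<T$ that do not end an episode.

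**Theorem 2.** *With $R=\zeta\sqrt{NLT}+N(W+B)L$,*
$$\mathbb E\,\mathrm{Reg}(T)\le CR+2B\,\mathbb EZ+\mathbb ED .$$

*Proof.* See Appendix A.2. ∎

For example, take an acyclic MDP and any SMC scheme for (1) that assimilates all data after each episode and deploys one particle per episode. If the deployed particles are settled, then $Z=D=0$ and the regret is $\tilde O(\sqrt T)$. This holds whatever the number of particles and however degenerate their weights. An unsettled particle can be repaired in at most $U(\theta)/L$ moves, because a failed test exhibits a move that lowers $U$ by $L$.

## 5 Illustrative examples

### 5.1 An intractable posterior

**Example 1.** Take a cubic graph with $k$ vertices and orient its edges arbitrarily.

- Each vertex $i$ has an entry state, whose only action leads to a choice state with actions $+$ and $-$.
- Each edge $g$ has two states, $(g,+)$ and $(g,-)$, whose only action pays $-1$ and ends the episode.
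- Action $\sigma$ at the choice state of $i$ picks an incident edge $g$ uniformly. It leads to $(g,\sigma)$ if $i$ is the tail of $g$, and to $(g,-\sigma)$ otherwise.
- One further isolated state has a single action, which ends the episode.

All other rewards are zero. Assumption 1 holds with $N=6k+1$, $A=2$, $B=1$ and $\tau=3$. Take $\psi=0$, $\zeta=0$ and $\epsilon=m=M=1$.

Let $n$ be the power of two in $[T^{3/4},2T^{3/4})$. The counts are $n/4$ at entry states, $n$ at each choice action and $64n$ at edge states. The count at the isolated state is arbitrary. A deterministic policy is a sign vector $\sigma\in\{+,-\}^k$, that is, a cut of the graph.

**Proposition 3.** *In Example 1, let $k$ be sufficiently large and $T\ge k^{16}$.*

*(a) The greedy policy of a draw from $p$ is a maximum cut with probability at least $1-\exp(-c_0T^{1/4})$.*

*(b) Let a Markov chain preserve $p$ and move each coordinate by at most $h$ per step. From some initial law with density at most $2p$, it needs at least $\exp(c_0T^{1/4})$ steps to come within $1/4$ of $p$ in total variation.*

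*Proof.* See Appendix A.3. ∎

Finding a maximum cut of a cubic graph is NP-hard (Yannakakis, 1978). Take $T=k^{16}$. It follows that, unless NP = RP, no polynomial-time algorithm can sample the greedy policy of these posteriors to within total variation $1/2$.

### 5.2 Non-goal recurrent states

**Example 2.** In the two-state example of Guo, Ho and Singh, action 1 loops, action 2 reaches the goal, and both pay $-1$. Take $\psi=0$ and $\zeta=0$, and suppose that we set $\kappa=0$.

On $\{\theta_1\ge\theta_2\}$ the residual $e_1$ is constant. If $n_2\ge2b$, the energy on this region is minimised at $(0,-1+b/n_2)$. When $h\le1/2$, this point is settled however large $n_1$ is, and its greedy policy loops for ever. The fictitious transitions used under Assumption 2 remove such traps.

## 6 Sampling

### 6.1 The Metropolis kernel

A Metropolis step stays at $\theta$ with probability $1/2$. Otherwise it draws $v\in\mathcal V$ and $u\in\mathcal U$ uniformly, and moves to $\theta+uv$ with probability $\min\{1,e^{U(\theta)-U(\theta+uv)}\}$. This kernel preserves $p$. From a fixed start it samples $p$ restricted to a grid of mesh $h/m$, and refining the grid affects our regret bounds only through $L$.

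The next lemma uses nothing about $U$ except that it is finite and nonnegative on $\Theta$.

**Lemma 4.** *Run $MT$ Metropolis steps from any $\theta^0\in\Theta$, with $U$ fixed. With probability at least $1-2e^{-L}$, the number of unsettled iterates is at most $40N\big(U(\theta^0)+4NL\big)$.*

*Proof.* See Appendix A.4. ∎

### 6.2 Online learning

To keep the energy low, we assimilate data gradually, and only at settled points.

**Algorithm 1.** Start with $\theta=0$ and all counts zero. For $t=1,\dots,T$:

1. If some pair is due and $\theta$ is settled, choose one due pair $x$ and replace $n_x$ by $\max(1,2n_x)$.
2. Make a Metropolis step. Repeat until $\theta$ is settled or $M$ steps have been made.
3. Set $\theta_t=\theta$, play a greedy action at $s_t$, and record the outcome.

It suffices to store the current residuals, the running statistics of each pair, and copies of those statistics at each power of two. An energy difference then costs $O(N)$ arithmetic operations and one evaluation of $\psi$, and a test costs $O(mN)$ energy differences. So the work per transition does not grow with $T$. When $M=1$, the test is needed only while some pair is due.

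**Theorem 5.** *Let Assumption 3 hold, and run Algorithm 1.*

*(a) Under Assumption 1 or 2, with $\zeta=0$ and $M=1$,*
$$\mathbb E\,\mathrm{Reg}(T)\le C\tau AN^2L^2\Big(\epsilon+\frac{NB^2}{\epsilon}\Big)\sqrt T .$$

*(b) Under Assumption 1, with $\zeta=1$, $\epsilon=1/(\tau AN^{3/2})$ and $M=\lceil NB^2/\epsilon^2\rceil$,*
$$\mathbb E\,\mathrm{Reg}(T)\le CL^{3/2}\sqrt{NT}+C\tau AN^3B^2L^3 .$$

*Proof.* See Appendix A.5. ∎

For $\epsilon\ge B\sqrt N$, bound (a) is, up to logarithms, the bound that Theorem 2 gives for exact draws. Assumption 1 includes $N$-armed bandits, where every algorithm has worst-case regret at least $c_0\sqrt{NT}$ for $T\ge N\ge2$ (Auer et al., 2002). Hence no method improves the leading term of (b) over this class by more than logarithms.

The intractable targets of Example 1 do arise in runs of the algorithm.

**Proposition 6.** *In the setting of Proposition 3, there is a rule for choosing initial states with the following property. With probability at least $1-2/T$, Algorithm 1 uses the counts of Example 1 at all but $CkT^{3/4}$ of its $T$ steps.*

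*Proof.* See Appendix A.6. ∎

## 7 Discussion and conclusion

For a tabular Bellman posterior with an optimistic prior, exploration is easier than sampling. It is enough that the deployed point passes a local test, and one Metropolis step per transition passes that test at almost every step once $T$ is large. The test also supplies a rule for when to assimilate more data.

The results have clear limits. The prior depends on $T$, and exploration is driven by its tilt rather than by the randomness of the chain. The zero-mean Gaussian prior used in the experiments of Guo, Ho and Singh is not covered. The target uses their likelihood exactly under Assumption 1 with $\zeta=0$, and a plug-in or kernel version of it otherwise. The polynomial factor in Theorem 5(a) is far from minimax, and intractability is proved only for the Gaussian kernel with revealed transitions. Finally, a settled point gives no assurance that uncertainty is quantified correctly.

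The flow argument uses the freedom to change one state's values at a time. Whether a similar local test exists for low-dimensional parametrisations of $Q^*$ is open.

## References

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.

Balasubramanian, K., Chewi, S., Erdogdu, M., Salim, A. and Zhang, M. (2022). Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*.

Bertsekas, D. and Tsitsiklis, J. (1991). An analysis of stochastic shortest path problems. *Math. Oper. Res.* 16.

Dann, C., Mohri, M., Zhang, T. and Zimmert, J. (2021). A provably efficient model-free posterior sampling method for episodic reinforcement learning. *NeurIPS*.

Efroni, Y., Merlis, N., Ghavamzadeh, M. and Mannor, S. (2019). Tight regret bounds for model-based reinforcement learning with greedy policies. *NeurIPS*.

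Goo, T. and Hong, K. (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.

Guo, J., Ho, C. W. and Singh, S. S. (2025). Bayesian learning of the optimal action-value function in a Markov decision process. arXiv:2505.01859.

Ho, C. W., Singh, S. S. and Guo, J. (2026). Bayesian learning for the stochastic shortest path problem. arXiv:2606.04845.

Ishfaq, H. et al. (2024a). Provable and practical: efficient exploration in reinforcement learning via Langevin Monte Carlo. *ICLR*.

Ishfaq, H. et al. (2024b). More efficient randomized exploration for reinforcement learning via approximate sampling. *Reinforcement Learning Conference*.

Jaksch, T., Ortner, R. and Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *JMLR* 11.

Jorge, E., Dimitrakakis, C. and Basu, D. (2024). Isoperimetry is all we need: Langevin posterior sampling for RL with sublinear regret. arXiv:2412.20824.

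Kumar, P. R. and Becker, A. (1982). A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automat. Control* 27.

Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.* 8.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D. X. (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*.

Manne, A. (1960). Linear programming and sequential decisions. *Management Science* 6.

Mazumdar, E. et al. (2020). On approximate Thompson sampling with Langevin algorithms. *ICML*.

Phan, M., Abbasi-Yadkori, Y. and Domke, J. (2019). Thompson sampling and approximate inference. *NeurIPS*.

Tarbouriech, J., Zhou, R., Du, S., Pirotta, M., Valko, M. and Lazaric, A. (2021). Stochastic shortest path: minimax, parameter-free and towards horizon-free regret. *NeurIPS*.

Xu, Y., Wei, X. and Chen, C. (2026). OPSRL-SSP: optimistic posterior sampling for stochastic shortest path with minimax-optimal regret. arXiv:2611.11337.

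Yannakakis, M. (1978). Node- and edge-deletion NP-complete problems. *STOC*.

Zhang, T. (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.* 4.

Zhang, Y., Liang, P. and Charikar, M. (2017). A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*.

## Appendix A: Proofs

### A.1 Settled points

*Proof of Lemma 1.*

**Step 1: the event $\mathcal G$.** Draw the successive outcomes of each pair in advance. Let $\mathcal G$ be the event that
$$|\bar r_x+\hat P_xV-r_x-P_xV|\le(\epsilon+\zeta)\xi_x$$
for every $x$, every $1\le n_x\le T$ and every $V\in[-2B,0]^S$.

Fix $x$ and $n_x$. Under Assumption 1 only the reward contributes, and Hoeffding's inequality bounds the failure probability by $2e^{-16L}$. Under Assumption 2 it suffices to check the $2^S$ vertices of the cube. At each vertex the summands have range at most $3B$, and $\epsilon\ge B\sqrt S$, so the total failure probability is at most $2^{S+1}e^{-SL}\le4e^{-L}$. Hence $\mathbb P(\mathcal G^c)\le4NTe^{-L}\le1/T$.

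Put $\Delta_x(V)=\bar r_x+\tilde P_xV-r_x-P_xV$. For $V\in[-2B,0]^S$ we have $0\le(\tilde P_x-\hat P_x)V\le2B\kappa/n_x$. Also $\epsilon\xi_x\le\eta/n_x$ and $\eta+2B\kappa\le W$. So on $\mathcal G$,
$$\Delta_x(V)\ge-(\epsilon+\zeta)\xi_x,\qquad|\Delta_x(V)|\le\zeta\xi_x+W/n_x.\tag{2}$$

**Step 2: flow inequalities.** Let $\theta$ be settled. Define the inflow to a state $s$ by $f_s=\sum_yw_y\tilde P_y(s)$, where pairs with $n_y=0$ contribute nothing.

Consider a move $\pm u1_I$ at $s$ that stays in $\Theta$. It changes $V_\theta(s)$ by $\pm\beta u$ for some $\beta\in[0,1]$, with $\beta=1$ if $I$ contains all actions at $s$. It changes $e_y$ by $\pm u(1_I(y)-\beta\tilde P_y(s))$, which is at most $u$ in absolute value.

The function $e\mapsto\frac{n_y}2[(|e|-\zeta\xi_y)^+]^2$ has an $n_y$-Lipschitz derivative, equal to $w_y$ at $e_y$. The move changes $\psi$ by at most $L$. For the length $u$ in Definition 1, therefore,
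$$-2L\epsilon^2\le\pm u\Big(\sum_{x\in I}w_x-|I|b-\beta f_s\Big)+\frac{Tu^2}2 .$$
Divide by $u\in[h/2,h]$ and use $4L\epsilon^2/h+Th/2=\eta$. Downward moves always stay in $\Theta$, so for every $x$ at $s$,
$$w_x\le b+\eta+f_s^+,\qquad\sum_aw_{s,a}\le|\mathcal A_s|b+\eta+f_s.\tag{3}$$
Upward moves give
$$w_x\ge b-\eta-f_s^-\ \text{ if }\theta_x\le-h,\qquad\sum_aw_{s,a}\ge|\mathcal A_s|b-\eta+f_s\ \text{ if }V_\theta(s)\le-h.\tag{4}$$
Moves with $\beta=0$ give
$$w_x\le b+\eta\ \text{ if }\theta_x<V_\theta(s),\qquad w_x\ge b-\eta\ \text{ if }\theta_x\le V_\theta(s)-h.\tag{5}$$

**Step 3: there is almost no negative flow.** Let $\mu_s=\sum_aw_{s,a}^-$. Since each $\tilde P_y$ has mass at most one,
$$\sum_sf_s^-\le\sum_s\mu_s.\tag{6}$$

Suppose first that $V_\theta(s)>-h$. An action with $\theta_x\le-2h$ has $w_x>0$ by (5). Any other action has $w_x\ge-2hn_x$, because $\bar r_x\le0$ and $V_\theta\le0$ give $e_x\ge\theta_x$. These states therefore contribute at most $2hT=2\eta$ to $\sum_s\mu_s$.

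Suppose next that $V_\theta(s)\le-h$ and $\mu_s>0$. Then $f_s<0$ by (4), so every $b+\eta-w_{s,a}$ is nonnegative by (3). The second part of (4) gives
$$b+\eta+\mu_s\le\sum_a(b+\eta-w_{s,a})\le(A+1)\eta+f_s^- .$$
Thus $\mu_s\le f_s^--4\eta$. If such a state existed, (6) would give $\sum_s\mu_s\le2\eta+\sum_s\mu_s-4\eta$, which is impossible.

Hence $\sum_s\mu_s\le2\eta$, and $f_s^-\le2\eta$ for every $s$ by (6). Together with (4), this gives
$$\sum_xw_x^-\le2\eta,\qquad w_x\ge b-3\eta\ge2\eta\ \text{ whenever }\theta_x\le-h.\tag{7}$$

**Step 4: optimism.** Suppose that $d=\max_x(Q^*_x-\theta_x)$ exceeds $h$, and let $x$ attain the maximum. Then $\theta_x<-h$. By (7), $n_x\ge1$ and
$$e_x\ge\zeta\xi_x+2\eta/n_x\ge(\zeta+2\epsilon)\xi_x.$$
Using $V_\theta\ge V^*-d$ and (2),
$$\theta_x=e_x+\bar r_x+\tilde P_xV_\theta\ge e_x+Q^*_x+\Delta_x(V^*)-d>Q^*_x-d,$$
a contradiction. So $\theta\ge Q^*-h$. In particular $\theta\in[-2B,0]^N$ and $|e_x|\le3B$.

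**Step 5: total flow.** Let $\varphi$ be a function on states with values in $[0,\bar\varphi]$. Multiply the second part of (3) by $\varphi(s)$ and sum over $s$. Removing the negative parts of $w$ by (7), we get
$$\sum_xw_x^+\big(\varphi(s_x)-\tilde P_x\varphi\big)\le\bar\varphi\,(Nb+N\eta+2\eta)\le2\bar\varphi Nb.\tag{8}$$

Under Assumption 1, let $\varphi(s)$ be the largest expected time to reach the goal from $s$. Then $\varphi\le\tau$ and $\varphi(s_x)\ge1+P_x\varphi$, so $\sum_xw_x^+\le2\tau Nb$.

Under Assumption 2, first take $\varphi=1$. This gives
$$\sum_xw_x^+\frac{\kappa}{n_x+\kappa}\le2Nb.$$
Hence the pairs with $n_x\le\kappa$ contribute at most $4Nb$ to $\sum_xw_x^+$, and every pair with $n_x>\kappa$ has $e_x\le4Nb/\kappa=c/2$. By (5), the pairs with $\theta_x<V_\theta(s_x)$ contribute at most $2Nb$.

Now take $\varphi=-V_\theta$ and $\bar\varphi=2B$. Each remaining pair is greedy and has $n_x>\kappa$, so its coefficient in (8) is $-e_x-\bar r_x\ge c/2$. All other coefficients are at least $-2B$. The remaining pairs therefore contribute at most $(2/c)(4BNb+12BNb)=32\tau Nb$.

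In both cases $\sum_x|w_x|\le38\tau Nb+2\eta\le W$. Finally,
$$\epsilon^2U(\theta)\le\tfrac14B\eta+2BNb+\tfrac32B\sum_x|w_x|\le2BW.\qquad∎$$

### A.2 Regret of an arbitrary sampler

*Proof of Theorem 2.* If $h>B$, then $\mathrm{Reg}(T)\le BT\le\eta\le R$. So assume $h\le B$.

Let $\Phi_t=(V_{\theta_t}-V^*)^+$, which takes values in $[0,B]$. Let $\delta_t=\theta_{t,x_t}-r_{x_t}-P_{x_t}V_{\theta_t}$. Since the action is greedy, the BOEs give
$$V^*(s_t)-Q^*_{x_t}=\delta_t+P_{x_t}(V_{\theta_t}-V^*)-(V_{\theta_t}-V^*)(s_t).$$

Suppose that $\mathcal G$ holds, that $t$ is not counted by $Z$, and that $j=\nu_{x_t}(t)\ge1$. Then $n_{x_t}>j/2$. By Lemma 1 and (2),
$$\delta_t=e_{x_t}+\Delta_{x_t}(V_{\theta_t})\le2\zeta\xi_{x_t}+\frac{2W}{n_{x_t}}\le8\zeta\sqrt{L/j}+\frac{4W}j .$$
Lemma 1 also gives $V_{\theta_t}-V^*\ge\Phi_t-h$. So the regret of such a step is at most
$$8\zeta\sqrt{L/j}+4W/j+h+P_{x_t}\Phi_t-\Phi_t(s_t).$$
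The regret of any other step is at most $B$, and hence at most $2B+P_{x_t}\Phi_t-\Phi_t(s_t)$. The expected number of these other steps is at most $\mathbb EZ+N+1$.

Let $s_t'$ be the state reached at step $t$, so that $\mathbb E[P_{x_t}\Phi_t]=\mathbb E[\Phi_t(s_t')]$. The difference $\Phi_t(s_t')-\Phi_{t+1}(s_{t+1})$ is nonpositive when the episode ends. Otherwise it is at most $\min\{B,\|\theta_{t+1}-\theta_t\|_\infty\}$. Therefore
$$\sum_t[\Phi_t(s_t')-\Phi_t(s_t)]\le B+D.$$

Sum over $j$ for each pair, and use $\sum_x\sqrt{\nu_x(T+1)}\le\sqrt{NT}$. This yields
$$\mathbb E\,\mathrm{Reg}(T)\le16\zeta\sqrt{NLT}+4NW(1+\log T)+\eta+2B(\mathbb EZ+N+1)+B+\mathbb ED.\qquad∎$$

### A.3 The intractable posterior

*Proof of Proposition 3.* The isolated state is independent of the others under $p$, so we ignore it.

The map $\theta\mapsto e$ is a composition of shears and a translation, so it is a volume-preserving bijection. Solving for $\theta$ from the last stage backwards gives
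$$\sum_x\theta_x=-6k+\max_\sigma\langle d^\sigma,e\rangle,$$
and the greedy policy attains the maximum. Here $d^\sigma$ equals $1$ at entry states, $2$ at chosen actions and $1$ at unchosen actions. At the two states of an edge it equals $(7/3,5/3)$ if the edge is cut, with $7/3$ at the state reached by both chosen actions. It equals $(2,2)$ if the edge is not cut. The sum of squares is thus larger by $2/9$ for a cut edge.

Completing the square shows that, on $\Theta$, the density $p$ is proportional to $\max_\sigma q_\sigma(e)$, where
$$q_\sigma(e)=e^{-\gamma(\mathrm{maxcut}-\mathrm{cut}(\sigma))}\prod_x\mathcal N\big(e_x;\,bd^\sigma_x/n_x,\,1/n_x\big),\qquad\gamma=\frac{b^2}{9\cdot64n}.$$

For large $k$, every count is at least $12b$. If each $e_x$ exceeds its mean by at most $1/6$, then
$$\theta_x\le-1+\tfrac1{12}\cdot\tfrac{16}3+\tfrac12<0.$$
So each Gaussian product gives $\Theta$ mass at least $1/2$, and the normalising constant is at least $1/2$. For every event $E$, it follows that
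$$p(E)\le2\sum_\sigma q_\sigma\big(E\cap\{\sigma\text{ is greedy}\}\big).\tag{9}$$

Note that $b^2=288LT$ and $k\le T^{1/16}$. By (9), the greedy policy fails to be a maximum cut with probability at most $2^{k+1}e^{-\gamma}\le\exp(-c_0T^{1/4})$. This proves (a).

For (b), let $G$ be the difference between the values of actions $+$ and $-$ at the first choice state. It is linear in $e$. Under each Gaussian product its mean has absolute value at least $b/n$, and its variance is at most $3/n$. By (9),
$$p\big(|G|\le b/(2n)\big)\le2^{k+1}e^{-b^2/(24n)}\le\exp(-c_0T^{1/4}).$$

Exchanging $+$ and $-$ everywhere shows that $p(G>0)=1/2$. Start the chain from $p(\cdot\mid G>0)$. Its law is then at most $2p$ at all times. One step changes $G$ by at most $2h\le b/(2n)$, so the sign can change only from the set bounded above. After $j$ steps, the probability that $G\le0$ is therefore at most $2j\exp(-c_0T^{1/4})$. It must reach $1/4$ before the chain is within $1/4$ of $p$. ∎

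### A.4 Time spent at unsettled points

*Proof of Lemma 4.* Work in the $\ell^2$ space of the grid $\Theta\cap(\theta^0+(h/m)\mathbb Z^N)$ with weights $\pi=e^{-U}$. The Metropolis operator $K$ is self-adjoint, and its spectrum lies in $[0,1]$ because the chain is lazy.

Each proposal has probability $q=1/(2m|\mathcal V|)$. The Dirichlet form is
$$\mathcal E(g)=\langle g,(I-K)g\rangle=q\sum_{\{\theta,\theta'\}}\min\{\pi(\theta),\pi(\theta')\}\big(g(\theta)-g(\theta')\big)^2,$$
where the sum is over unordered pairs joined by a proposal.

Let $\mathcal B$ be the set of unsettled points. Call a proposal $\theta\to\theta'$ *steep* if $\pi(\theta)<e^{-L}\pi(\theta')$. At least $m/2$ steep proposals leave each point of $\mathcal B$, and at most $m|\mathcal V|$ enter any point. Keep only the steep terms and use $(y-y')^2\ge y^2/2-y'^2$. Since $|\mathcal V|\le4N$,
$$\mathcal E(g)\ge\frac1{32N}\|1_{\mathcal B}\,g\|^2-\frac{e^{-L}}2\|g\|^2.\tag{10}$$

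Put $\alpha=1/(80N)$, so that $e^{2\alpha}-1\le1/(32N)$. Let $F$ be multiplication by $e^{\alpha1_{\mathcal B}}$. Applying (10) to $Kg$ gives
$$\|FKg\|^2\le\|Kg\|^2+\mathcal E(Kg)+\tfrac12e^{-L}\|Kg\|^2\le\big(1+\tfrac12e^{-L}\big)\|g\|^2 .$$
The last inequality holds because $y^2(2-y)\le1$ on $[0,1]$. With $j=MT+1$, it follows that $\|(FK)^j\|\le2$.

Let $X$ count the unsettled points among $\theta^0,\dots,\theta^{j-1}$. For every grid point $\theta'$,
$$\mathbb E\big[e^{\alpha X};\,\theta^j=\theta'\big]=\big((FK)^j1_{\{\theta'\}}\big)(\theta^0)\le2\sqrt{\pi(\theta')/\pi(\theta^0)}\le2e^{U(\theta^0)/2}.$$
At most $(2mj+1)^N\le e^{NL}$ points can be reached in $j$ steps. Hence $\mathbb Ee^{\alpha X}\le2e^{NL+U(\theta^0)/2}$. By Markov's inequality, $\alpha X\le U(\theta^0)/2+2NL$ with probability at least $1-2e^{-L}$. ∎

### A.5 Regret of Algorithm 1

*Proof of Theorem 5.* If $h>B$ or $T<N$, both bounds follow from $\mathrm{Reg}(T)\le BT$. So assume $h\le B$ and $T\ge N$.

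An *epoch* is a maximal period with fixed counts. Each count changes at most $1+\log_2T$ times, so there are at most $NL$ epochs.

**Step 1: energy at the start of an epoch.** The first epoch starts with $U=0$. Each later epoch starts at a point that was settled for the previous counts, and only one term of (1) has changed. Work on $\mathcal G$. The previous energy was at most $2BW/\epsilon^2$, and the new residual $e_x'$ of the changed pair satisfies $|e_x'|\le3B$.

If the old count was zero, the new term is at most $5B^2/\epsilon^2$. Otherwise, let $n_x$ and $\xi_x$ denote the old values. Lemma 1, with (2) applied to both counts, gives $|e_x'|\le3(\zeta\xi_x+W/n_x)$. The new term is then at most
$$\frac{n_xe_x'^2}{\epsilon^2}\le\frac{18n_x\big(\zeta\xi_x^2+\min\{B,W/n_x\}^2\big)}{\epsilon^2}\le\frac{144\zeta L+18BW}{\epsilon^2}.$$

**Step 2: counting unsettled iterates.** Given the past at the start of an epoch, its iterates are an initial segment of a Metropolis chain with a fixed target, run for $MT$ steps. Lemma 4 bounds the number of unsettled iterates of that whole chain, so the adaptive end of the epoch does not matter.

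Take a union bound over the epochs, of which there are at most $T+1$, and over $\mathcal G^c$. With probability at least $1-2/T$, the whole run produces at most $CY$ unsettled iterates, where
$$Y=N^2L\Big(\frac{BW+B^2+\zeta L}{\epsilon^2}+NL\Big).$$

If $\theta_t$ is unsettled, then all $M$ iterates produced at step $t$ are unsettled. If $\theta_t$ is settled and some pair is due, then a new epoch begins at step $t+1$, unless $t=T$. On the above event, therefore,
$$\#\{t:\theta_t\text{ is unsettled or some pair is due}\}\le CY/M+NL.\tag{11}$$
The run makes at most $T+CY$ Metropolis steps, so $D\le\eta+ChY$. Off this event, $Z\le T$ and $D\le BT$. Theorem 2 now gives
$$\mathbb E\,\mathrm{Reg}(T)\le C\big(R+BY/M+hY\big).\tag{12}$$

**Step 3: the two tunings.** Recall that $W\le C\tau AN\epsilon\sqrt{LT}$.

In (a) we have $\epsilon\ge1$, so $B\le\tau\le W$. The right side of (12) is then at most
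$$CNWL\,(1+NB^2/\epsilon^2)+CN^3BL^2.$$
The last term is absorbed by the stated bound, because $T\ge N$ and $\epsilon+NB^2/\epsilon\ge B\sqrt N$.

In (b) we have $NW\le C\sqrt{NLT}$, so $R\le C(L^{3/2}\sqrt{NT}+NBL)$. The choice of $M$ gives $BY/M\le R+2N^2L^2$. Finally, $hW/\epsilon^2\le C\tau ANL$ and $h/\epsilon^2\le C\tau AN\sqrt L$, so $hY\le C\tau AN^3B^2L^3$. ∎

### A.6 The algorithm meets the intractable posterior

*Proof of Proposition 6.* Choose the initial states in four phases.

1. Start $64n$ episodes at each edge state.
2. For each choice state in turn, start there until both of its actions have been played at least $n$ times.
3. Start $n/4$ episodes at each entry state.
4. Start all remaining episodes at the isolated state.

Work on the event of probability at least $1-2/T$ on which (11) holds. Call the steps counted there *exceptional*. Their number is at most $Ck^3L^2\sqrt T$, which is below $n/4$ for large $k$. At every other step, $\theta_t$ is settled and the count of each visited pair is the largest power of two not exceeding its number of visits.

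Consider a non-exceptional step of phase 2 at a choice state. Suppose that one action $x$ has at least $n$ visits and the other action $y$ has fewer. Then $n_x\ge n$ and $n_y\le n/2$.

Entry states are still unvisited, so every choice state has zero inflow. Here $b=6\eta$, so (3) gives $w\le7\eta$ at every choice action. At edge states, (3) and (7) give $-2\eta\le w\le12\eta$, and the counts are at least $64n$. The continuation values of $x$ and $y$ thus differ by less than $\eta/n$. Also $e_x\le7\eta/n$, and $\theta_x\le-1+8\eta/n<-h$.

By (4), either $\theta_y>-h$, or $w_y\ge5\eta$ and so $e_y\ge10\eta/n$. In both cases $\theta_y>\theta_x$, and the agent plays $y$.

It follows that each choice action ends phase 2 with between $n$ and $5n/4$ visits. It ends phase 3 with fewer than $2n$. Each edge state then has between $64n$ and $68n$ visits, and each entry state has $n/4$. The first three phases take at most $Ckn$ steps. At every non-exceptional step of phase 4, the counts are those of Example 1. ∎
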